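\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\name}{\texttt{waveDet}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Minimax wavelet estimation of additive models for every design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study wavelet estimation of additive models with no restriction on the spacing, dependence or number of the covariates. For Besov components with both integrability indices at least two, we give a polynomial-time linear estimator, \name, whose risk is within an absolute constant of the minimax risk of the observed design. For all Besov classes with $s>1/q_1$, we also find the minimax rate under the least favorable design and attain it adaptively. With $k$ active components, its nonparametric part is $n^{-2s/(2s+1)}$ multiplied by $k$ if $s>1/2$, by $k(\log ek)^{1-1/q_2}$ if $s=1/2$, and by $k^{2/(2s+1)}$ if $s<1/2$. No compatibility condition is needed. The adaptive estimator runs in polynomial time for non-sparse models, and for sparse models with $s<1/2$ under a mild bound on the dimension.
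\end{abstract}

\section{Introduction}

We are interested in recovering an additive function $f^0(\bm x)=\sum_{j=1}^pf_j(x_j)$ from responses $y_i=f^0(\bm x_i)+\e_i$ $(i=1,\ldots,n)$. The errors are independent, centered and sub-Gaussian. The \emph{design} $\bm x_1,\ldots,\bm x_n\in[0,1]^p$ is fixed and arbitrary: points may cluster or coincide, and covariates may be nearly or exactly functions of one another. Accuracy is measured by the mean squared error at the design points.

For one equispaced covariate, wavelet shrinkage adapts to Besov smoothness $s$ at the rate $n^{-2s/(2s+1)}$ \citep{dj}. Irregular designs have been handled, for example, by warping the basis \citep{kp} or by orthogonalizing it on the data \citep{kohler}. Our starting point is the \texttt{waveMesh} proposal of \citet{hss}, which interpolates a wavelet fit from a grid of size $K$. Their Theorem~1 bounds the univariate error by $C(\log K/n)^{2s/(2s+1)}$ plus an interpolation error, where $C$ depends on the design. Their Theorem~2 treats $k$ active components of known smoothness. It gives the rate $k\{n^{-2s/(2s+1)}+(\log p)/n\}$ under a \emph{compatibility condition}, and $k\{n^{-s/(2s+1)}+\sqrt{(\log p)/n}\}$ otherwise. The condition can fail already for $p=2$, since the components of two identical covariates can cancel.

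Conditions of this kind underlie the fast rates of \citet{ky} and \citet{tz}, and the adaptive rates of \citet{yz}. Linear growth of the risk in the number of components is known for independent covariates \citep{rwy,yt,st}, and for covariates whose density is bounded above and below \citep{fgl}. \citet{suzuki} removed the eigenvalue condition for kernel classes by using a Bayesian estimator. These results all aim at the rate of a well-conditioned design. However, dependence can make the problem much easier than that benchmark and, for rough components, much harder.

A more demanding target is the minimax risk of the design that was actually observed. For convex classes it is described by local entropy \citep{neykov23}, but that description does not supply an efficient estimator. \citet{dlm} proved that linear estimators are minimax up to a constant on orthosymmetric, quadratically convex sets when the design is orthogonal. For general designs, \citet{jn} computed linear estimators that are optimal up to a logarithmic factor, for a wider family of sets and losses than ours; see also \citet{neykov25}.

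In this paper we attain that target up to an absolute constant, in polynomial time, for additive Besov classes $B^s_{q_1,q_2}$ with $q_1,q_2\ge2$. These include the Sobolev and H\"older classes. The main step is an extension of the constant-factor theorem of \citet{dlm} to prediction with an arbitrary design matrix. We then determine the largest minimax risk over all designs, for all Besov classes with $s>1/q_1$ and all sparsity levels. It changes form at $s=1/2$, where a logarithm of the number of active components appears. To our knowledge, both the constant-factor result and this phase transition are new. A single adaptive estimator attains the worst-case rates. In particular, it removes the logarithm, the interpolation error and the design-dependent constant from the first theorem of \citet{hss}, and the compatibility condition and knowledge of $s$ from the second.

Section~\ref{sec:methods} describes the estimators and their computation. Section~\ref{sec:theory} states the risk bounds, and Section~\ref{sec:conclusion} discusses their limits. All proofs are in the appendices.

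\section{Methodology}
\label{sec:methods}

\subsection{Background on wavelets and notation}

The noise scale is assumed known and set to one, so that $\E e^{t\e_i}\le e^{t^2/2}$ for all $t$. We write $\bm f=[f(\bm x_1),\ldots,f(\bm x_n)]^\top$, $\|\cdot\|$ for the Euclidean norm, and $\|f\|_n^2=\|\bm f\|^2/n$.

Let $\psi_{l\kappa}$ $(l\ge0,\ 0\le\kappa<2^l)$ be the periodized orthonormal wavelets on $[0,1]$ generated by a continuous, compactly supported mother wavelet. We include the constant function at level $0$. There is a constant $A\ge1$ such that
\begin{equation}
\label{eq:local}
\psi_{l\kappa}^2\le A2^l,\quad\text{and at most $A$ functions of each level are nonzero at any point.}
\end{equation}
For $g=\sum_{l,\kappa}\beta_{l\kappa}\psi_{l\kappa}$ and $1\le q_1,q_2\le\infty$, the Besov norm is
\begin{equation}
\label{eq:besov}
\|g\|_{B^s_{q_1,q_2}}=\|(c_l)_{l\ge0}\|_{q_2},\qquad c_l=2^{l(s+1/2-1/q_1)}\|\bm\beta_l\|_{q_1}.
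\end{equation}
We assume $s>1/q_1$. If $s<1/q_1$, a Besov ball interpolates arbitrary values at distinct design points, and uniformly consistent estimation is impossible.

Our estimators use the levels $l\le J=\lceil\log_2^2(np)\rceil$. For $\iota=(j,l,\kappa)$, put $\psi_\iota(\bm x)=\psi_{l\kappa}(x_j)$. Let $X$ be the matrix with columns $X_\iota=[\psi_\iota(\bm x_1),\ldots,\psi_\iota(\bm x_n)]^\top$, with zero columns deleted. By \eqref{eq:local}, it has $P\le Anp(J+1)$ columns.

\subsection{A log-determinant shrinkage rule}

Call $B\subset\R^P$ \emph{quadratically convex} if it is nonempty, compact, convex, invariant under sign changes of the coordinates, and $\{(\beta_\iota^2)_\iota:\bm\beta\in B\}$ is convex. A product of Besov balls with $q_1,q_2\ge2$ has this property, because the square of \eqref{eq:besov} is a norm of the squared coefficients. For such $B$, the set
\[
\mathcal W=\{W\in\R^{P\times P}:W\succeq0,\ (W_{\iota\iota}^{1/2})_\iota\in B\}
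\]
is compact and convex. The \name\ estimator is defined by
\begin{equation}
\label{eq:det}
W_*\in\underset{W\in\mathcal W}{\arg\max}\ \log\det(I+XWX^\top),\qquad
\Lambda=(I+XW_*X^\top)^{-1},\qquad
\wh{\bm\beta}=W_*X^\top\Lambda\bm y.
\end{equation}
Its fitted values are $\wh{\bm f}=X\wh{\bm\beta}=(I-\Lambda)\bm y$. We write
\[
\df(W)=\tr\{I-(I+XWX^\top)^{-1}\},\qquad d=\df(W_*)=\tr(I-\Lambda).
\]
Thus \name\ is the posterior mean under a Gaussian prior chosen from the design, and $d$ is its number of degrees of freedom. The off-diagonal entries of $W$ allow components of dependent covariates to reinforce one another.

\subsection{Adaptation to smoothness and sparsity}
\label{sec:adapt}

To adapt, and to cover indices below two, we select among penalties in the manner of \citet{bbm}. A \emph{candidate} $\theta$ is a finite family of subspaces $V_g$ of the column space of $X$, with weights $\lambda_g\ge0$. Its complexity is
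\[
D_\theta=\sum_g\log\big(1+2^{\dim(V_g)/2}e^{-\lambda_g^2/8}\big).
\]
Given numbers $\Delta_\theta\ge0$ with $\sum_\theta e^{-\Delta_\theta}\le1$, \emph{adaptive} \name\ is $\wh{\bm f}=\sum_g\wh{\bm\mu}_g$, where $\wh\theta$ and $(\wh{\bm\mu}_g)$ solve
\begin{equation}
\label{eq:select}
\underset{\theta,\ \bm\mu_g\in V_g}{\operatorname{minimize}}\quad
\frac12\Big\|\bm y-\sum_g\bm\mu_g\Big\|^2+\sum_g\lambda_g\|\bm\mu_g\|+16(D_\theta+\Delta_\theta).
\end{equation}

A fine wavelet that covers many observations should be treated like a coarse one. For $\tau\in\{1/2,1/3,\ldots,1/J\}$, we therefore define the \emph{effective frequency}
\[
r_\iota=2^l(1+\|\psi_\iota\|_n^2)^{\tau-1}\le2^l.
\]
Balancing length against mass in this way goes back to \citet{bs}. Let $V_{jh}$ be the span of the columns of covariate $j$ with $2^{h-1}<r_\iota\le2^h$ if $h\ge1$, and with $r_\iota\le1$ if $h=0$. We use four types of candidates. In the list, $S$ ranges over nonempty sets of covariates and $0\le b\le b'\le J$ are integers.
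\begin{enumerate}
\item \emph{Spectral.} Solve \eqref{eq:det} for the covariates in $S$, with a common ball $\|f_j\|_{B^s_{q_1,q_2}}\le L$. Take one subspace, with weight zero: the span of the eigenvectors of $\Lambda$ with eigenvalue at most $1/2$. The parameters range over a grid $\mathcal G$ in which $s\in[0,J]$ and $1/q_1,1/q_2\in[0,1/2]$ are multiples of $1/(2J)$, and $L\in[n^{-1/2},16n]$ is a power of two.
\item \emph{Lasso}, indexed by $(S,\tau,b)$. Each column of a covariate in $S$ spans its own subspace, with $\lambda_\iota^2=16\max\{0,\log(r_\iota/2^b)\}$.
\item \emph{Block}, indexed by $(S,\tau,b,b')$. Take $V_{jh}$ for $j\in S$ and $h\le b'$. Set $\lambda_{jh}=0$ if $h\le b$, and $\lambda_{jh}^2=8(\dim V_{jh}+h)$ otherwise.
\item \emph{Sparse block}, indexed by $(\tau,b')$, with $S=\{1,\ldots,p\}$. Take all $V_{jh}$ with $h\le b'$, and $\lambda_{jh}^2=8(\dim V_{jh}+h+\log p)$.
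\end{enumerate}
The last two types are design-dependent versions of the multi-resolution group lasso of \citet{yz}. We set $\Delta_\theta=3+2\log\binom p{|S|}+\Delta'_\theta$. Here $\Delta'_\theta=\log|\mathcal G|$ for the first type, and $\Delta'_\theta=1/\tau+b+b'$ for the others, with absent indices counted as zero. Since $\sum_S\binom p{|S|}^{-2}\le2$, each type contributes at most $2e^{-3}$ to $\sum_\theta e^{-\Delta_\theta}$, as required.

\subsection{Computation}

Problem \eqref{eq:det} maximizes a concave function over an explicit convex set of polynomial dimension. For fixed $\theta$, problem \eqref{eq:select} is a group lasso. Both can be solved to any prescribed accuracy in polynomial time; as is customary, we state the results for exact solutions. The \emph{fast version} of the adaptive estimator keeps only the candidates with $S=\{1,\ldots,p\}$, and requires $O(J^5)$ convex programs. The \emph{full version} also enumerates the sets $S$, and is not a polynomial-time procedure.

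\section{Theoretical results}
\label{sec:theory}

For a class $\F$ and the given design, define
\[
\mathcal R(\F)=\inf_{\widetilde f}\sup_{f^0\in\F}\E\|\widetilde f-f^0\|_n^2,
\]
where the errors are standard Gaussian and the infimum is over all estimators. Similarly, for $K\subset\R^n$, let $R(K)$ be the minimax value of $\E\|\widetilde{\bm f}-\bm f\|^2$ over $\bm f\in K$ when $\bm y\sim\mathcal N(\bm f,I)$. The upper bounds for our estimators hold for all errors allowed in Section~\ref{sec:methods}. We start from a result on linear models.

\begin{proposition}
\label{prop:linear}
There is an absolute constant $c>0$ such that, for every matrix $X\in\R^{n\times P}$ and every quadratically convex $B\subset\R^P$, the quantities in \eqref{eq:det} satisfy
\[
R(XB)\ge cd,\qquad \sup_{\bm f\in XB}\E\|(I-\Lambda)\bm y-\bm f\|^2\le2d,\qquad \sup_{W\in\mathcal W}\df(W)\le2d.
\]
\end{proposition}

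For additive models, this says that the degrees of freedom of \name\ determine the minimax risk of each design.

\begin{theorem}
\label{thm:design}
Let $\F$ consist of the functions $\sum_{j=1}^pf_j(x_j)$ with $\|f_j\|_{B^{s_j}_{q_{1j},q_{2j}}}\le L_j$. Assume $q_{1j},q_{2j}\ge2$, $s_j-1/q_{1j}\ge\eta>0$ and $0\le L_j\le n$ for all $j$. Let $\wh f$ be the estimator \eqref{eq:det} for the corresponding coefficient set. Then, for $n\ge n_0(\eta,A)$, every $p$ and every design,
\[
\mathcal R(\F)\ge\frac{cd}{n}\qquad\text{and}\qquad\sup_{f^0\in\F}\E\|\wh f-f^0\|_n^2\le\frac{5d}{n},
\]
where $c>0$ is an absolute constant.
\end{theorem}

The ratio of the two bounds does not depend on the design, the dimension, the Besov parameters or the wavelet. Since $d$ does not involve $\bm y$, it can be computed before any responses are collected.

We now turn to unknown parameters. Let $\F_k$ be the class of additive functions with at most $k$ nonzero components, each satisfying $\|f_j\|_{B^s_{q_1,q_2}}\le L$. Define
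\begin{equation}
\label{eq:rho}
m=(nL^2)^{\frac1{2s+1}},\qquad
\rho_k=\begin{cases}
km,&s>1/2,\\
km\,(\log ek)^{1-1/q_2},&s=1/2,\\
k^{2/(2s+1)}m,&s<1/2.
\end{cases}
\end{equation}

\begin{theorem}
\label{thm:adapt}
Let $1\le q_1,q_2\le\infty$, $s>1/q_1$, $n^{-1/2}\le L\le n$, $1\le k\le p$ and $n\ge n_0(s,q_1,A)$. For every design and every $f^0\in\F_k$, the full adaptive estimator satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $q_1,q_2\ge2$, then for an absolute constant $C_1$,
\[
\E\|\wh f-f^0\|_n^2\le C_1\Big\{\mathcal R(\F_k)+\frac{\log\binom pk+\log\log(np)}{n}\Big\}.
\]
\item[(b)] For all $q_1,q_2$, and a constant $C_2=C_2(s,q_1,A)$,
\[
\E\|\wh f-f^0\|_n^2\le C_2\,\frac{\rho_k+\log\binom pk}{n}.
\]
\end{enumerate}
The fast version satisfies (a) and (b) when $k=p$. It also satisfies (b) whenever $s<1/2$ and $\log p\le\rho_k^{1-2s}$.
\end{theorem}

The proof gives two further forms of these bounds. They hold for the loss itself with probability at least $1-e^{-t}$, after adding $64t/n$. They also hold for an arbitrary $f^0$, after adding $6\inf_{f\in\F_k}\|f-f^0\|_n^2$.

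For $p=1$ and fixed $L$, part (b) gives the adaptive rate $n^{-2s/(2s+1)}$, uniformly over designs. For $s>1/2$ and any $p$, it gives the rate $pn^{-2s/(2s+1)}$ in polynomial time. Our last theorem shows that each term of (b) is necessary, including the logarithm at $s=1/2$.

\begin{theorem}
\label{thm:lower}
Let $1\le q_1,q_2\le\infty$ and $s>1/q_1$. Suppose $nL^2\ge\log(ep/k)$ and $\rho_k+\log\binom pk\le n$. Then there is a design for which
\[
\mathcal R(\F_k)\ge c\,\frac{\rho_k+\log\binom pk}{n},
\]
where $c>0$ depends only on the wavelet.
\end{theorem}

Thus the benchmark $\{km+\log\binom pk\}/n$, familiar from independent covariates, is attainable uniformly over designs and sparsity levels if and only if $s>1/2$. For H\"older components of order $1/2$, dependence can multiply the nonparametric term by $\log k$, and by no more.

Theorem~\ref{thm:design} and Theorem~\ref{thm:adapt}(a) can be much sharper than the worst-case rate. If all covariates coincide, then $\F_p$ reduces to a univariate ball of radius $pL$, and its minimax risk is $O(p^{2/(2s+1)}m/n)$. For $s>1/2$ this is smaller than the benchmark by the factor $p^{(2s-1)/(2s+1)}$. When $q_1,q_2\ge2$, \name\ obtains this gain, and any other gain that the design permits.

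\section{Conclusion}
\label{sec:conclusion}

We have shown that one convex program, depending on the covariates and the smoothness class, yields both the minimax risk of an additive model and an estimator attaining it, up to absolute constants. Proposition~\ref{prop:linear} uses no property of wavelets, so it applies equally to other dictionaries and to models with interactions. We have also found the exact order of the worst-case cost of dependence between covariates.

Some questions remain open. For $\min(q_1,q_2)<2$ we prove optimality for the least favorable design, but not for each design. For $k\ll p$ and $s\ge1/2$, our guarantee requires a search over supports. Finally, all results concern the loss at the design points with a known noise scale, and we have neither optimized the constants nor studied the estimators numerically.

\appendix

\section{Proofs for the linear estimator}

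\subsection{A covering lemma}

The minimax risk controls only the local entropy of a set, whereas $XB$ may have very long axes. The following lemma turns local control into a global statement, with no dependence on the diameter. The counting step is adapted from the covering argument of \citet{ruzsa}. Let $\mathbb B$ be the closed unit ball of $\R^n$.

\begin{lemma}[Covering by half-size copies]
\label{lem:cover}
Let $K\subset\R^n$ be compact, convex and symmetric, with $R=R(K)>0$. There is a finite set $T\subset K$ such that
\[
K\subset T+\tfrac12K+4\sqrt R\,\mathbb B,\qquad\log|T|\le256R+2\log2.
\]
\end{lemma}

\begin{proof}
Put $\delta=4\sqrt R$. Choose $T\subset K$ maximal subject to $\bm t-\bm t'\notin\frac12K+\delta\mathbb B$ for distinct $\bm t,\bm t'\in T$. It is finite by compactness, and maximality gives the inclusion. Let $N\subset K$ be a maximal set with pairwise distances greater than $4\delta$. The balls of radius $4\delta$ centered in $N$ cover $K$.

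The points $\frac45\bm t+\frac15\bm v$, for $(\bm t,\bm v)\in T\times N$, belong to $K$. Distinct pairs give points at distance
\[
\tfrac45\big\|\bm t-\bm t'-\tfrac14(\bm v'-\bm v)\big\|>\tfrac45\delta.
\]
For $\bm t\ne\bm t'$ this holds because $\frac14(\bm v'-\bm v)\in\frac12K$, and for $\bm t=\bm t'$ because $\|\bm v'-\bm v\|>4\delta$. There are $|T||N|$ such points, so one of the $|N|$ balls contains at least $|T|$ of them.

Put the uniform prior on the points in that ball. The mutual information with $\bm y$ is at most $(4\delta)^2/2=128R$. Since $R/(2\delta/5)^2=25/64<1/2$, Markov's inequality shows that rounding a nearly minimax estimator identifies the point with error probability at most $1/2$. Fano's inequality gives $\log|T|\le2(128R+\log2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

Write $K=XB$. We may assume $d>0$; otherwise \eqref{eq:foc} below gives $XWX^\top=0$ for all $W\in\mathcal W$, and the claims are trivial. We use a first-order condition as in \citet{kw}, and the Gaussian sign calculation behind the $\pi/2$ theorem \citep{nesterov}. Related comparisons of widths with entropy appear in the theory of cotype~2 spaces \citep{mp}.

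\medskip\noindent\textbf{The upper bounds.}
Differentiating the objective of \eqref{eq:det} along the segment from $W_*$ to $W\in\mathcal W$ gives
\begin{equation}
\label{eq:foc}
\tr(\Lambda XWX^\top)\le\tr(\Lambda XW_*X^\top)=d.
\end{equation}
Taking $W=\bm\beta\bm\beta^\top$ with $\bm\beta\in B$, we obtain
\begin{equation}
\label{eq:ellipsoid}
\bm f^\top\Lambda\bm f\le d\qquad(\bm f\in K).
\end{equation}
The errors have covariance at most $I$, and $0\prec\Lambda\preceq I$. Hence the risk of $(I-\Lambda)\bm y$ at $\bm f\in K$ is at most $\|\Lambda\bm f\|^2+\tr\{(I-\Lambda)^2\}\le2d$.

Next, $\df(W)$ is the Bayes risk for the prior $\bm f\sim\mathcal N(0,XWX^\top)$ under Gaussian errors. It is at most the average risk of $(I-\Lambda)\bm y$, which is $\tr(\Lambda^2XWX^\top)+\tr\{(I-\Lambda)^2\}\le2d$ by \eqref{eq:foc}.

\medskip\noindent\textbf{A Gaussian width.}
Let $\bm\omega\sim\mathcal N(0,W_*)$, $Z=\Lambda^{1/2}X$ and $\bm\zeta=Z\bm\omega$. Then $\bm\zeta$ has covariance $I-\Lambda$, so $\E\|\bm\zeta\|^2=d$. Define
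\[
\Omega=\E\sup_{\bm f\in K}\langle\bm\zeta,\Lambda^{1/2}\bm f\rangle.
\]
Let $w_\iota=(\E\omega_\iota^2)^{1/2}$. Every vector $(\pm w_\iota)_\iota$ belongs to $B$. Choosing the best signs and then applying the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:width}
\begin{split}
\Omega\ge\sum_\iota w_\iota\E|\langle\bm\zeta,Z_\iota\rangle|
&=\sqrt{2/\pi}\sum_\iota w_\iota\big(\E\langle\bm\zeta,Z_\iota\rangle^2\big)^{1/2}\\
&\ge\sqrt{2/\pi}\sum_\iota\E\big[\omega_\iota\langle\bm\zeta,Z_\iota\rangle\big]=\sqrt{2/\pi}\,d.
\end{split}
\end{equation}

\medskip\noindent\textbf{The lower bound.}
Let $R=R(K)$. Since $\Omega\le\sqrt d\max_{\bm f\in K}\|\bm f\|$, inequality \eqref{eq:width} shows that $K$ contains a symmetric segment of half-length $\sqrt{2d/\pi}$. The two-point bound on this segment gives
\begin{equation}
\label{eq:small}
R\ge c'\min(1,d)
\end{equation}
for an absolute constant $c'>0$.

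Now take $T$ from Lemma~\ref{lem:cover}. By \eqref{eq:ellipsoid}, each $\langle\bm\zeta,\Lambda^{1/2}\bm t\rangle$ with $\bm t\in T$ is centered Gaussian with variance at most $d$. The inclusion in the lemma and the Gaussian maximal inequality yield
\[
\Omega\le\sqrt{2d\log|T|}+\tfrac12\Omega+4\sqrt{Rd}.
\]
Together with \eqref{eq:width}, this gives
\[
d\le2\pi\big(\sqrt{2\log|T|}+4\sqrt R\big)^2\le4\pi(528R+3).
\]
Thus $R\ge cd$ when $d\ge24\pi$. For smaller $d$, use \eqref{eq:small}. \qed

\subsection{Proof of Theorem~\ref{thm:design}}

The functions in $\F$ with no coefficients above level $J$ produce exactly the vectors in $XB$. Hence $n\mathcal R(\F)\ge R(XB)\ge cd$.

For the upper bound, write $\bm f^0=X\bm\beta+\bm e$, where $\bm\beta\in B$ and $\bm e$ collects the levels above $J$. By \eqref{eq:local} and \eqref{eq:besov}, the coefficients of $f_j$ satisfy
\begin{equation}
\label{eq:sup}
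\sum_\kappa|\beta_{jl\kappa}\psi_{l\kappa}(x)|\le A^{3/2}L_j2^{-l\eta}\qquad(x\in[0,1]).
\end{equation}
Let $\bar L=\max_jL_j\le n$. As $J\ge\log_2^2(np)$, for $n\ge n_0(\eta,A)$ we have
\begin{equation}
\label{eq:tail}
\|\bm e\|\le C(\eta,A)\,p\sqrt n\,\bar L\,2^{-J\eta}\le\tfrac12\min(1,\sqrt n\,\bar L).
\end{equation}
The constant function $\bar L$ belongs to $\F$. Applying $\df(W)\le2d$ to the outer product of its coefficient vector gives $2d\ge n\bar L^2/(1+n\bar L^2)$. Therefore $\|\bm e\|^2\le d$. By \eqref{eq:ellipsoid}, $\|\Lambda\bm f^0\|\le2\sqrt d$. The variance is at most $d$, which completes the proof. \qed

\section{Proofs for the adaptive estimator}

\subsection{Initial results}

The first lemma combines a penalty bound with a projection of the noise, as do the lasso bounds of \citet{dhl}. Here the subspace is chosen as a function of the noise, which permits weights below the universal threshold.

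\begin{lemma}[Oracle inequality]
\label{lem:oracle}
Fix a candidate $\theta$ and vectors $\bm\mu_g\in V_g$, with sum $\bm\mu$. For any $\bm f^0\in\R^n$, the solution of \eqref{eq:select} satisfies
\[
\|\wh{\bm f}-\bm f^0\|^2\le3\|\bm\mu-\bm f^0\|^2+8\sum_g\lambda_g\|\bm\mu_g\|+128(D_\theta+\Delta_\theta)+64\xi,
\]
where $\E e^\xi\le1$. In particular, $\E\xi\le0$ and $\Pr(\xi>t)\le e^{-t}$.
\end{lemma}

\begin{proof}
For each candidate $\theta'$, list together the subspaces of $\theta$ and $\theta'$, with their weights. For a subfamily $E$ of this list, let $P_E$ be the orthogonal projection onto $\sum_{g\in E}V_g$. Choose $E$ to maximize $\|P_E\bm\e\|^2-\sum_{g\in E}\lambda_g^2$, and set $\bm u_{\theta'}=P_E\bm\e$. Maximality gives $\|(P_{E\cup\{g\}}-P_E)\bm\e\|\le\lambda_g$ for every $g$ in the list. Hence
\begin{equation}
\label{eq:dual}
|\langle\bm\e-\bm u_{\theta'},\bm v\rangle|=|\langle(P_{E\cup\{g\}}-P_E)\bm\e,\bm v\rangle|\le\lambda_g\|\bm v\|\qquad(\bm v\in V_g).
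\end{equation}
Comparison with the empty family gives $\|\bm u_{\theta'}\|^2\le2\|P_E\bm\e\|^2-\sum_{g\in E}\lambda_g^2$.

For a fixed projection $Q$ and an independent $\bm z\sim\mathcal N(0,I)$,
\[
\E e^{\|Q\bm\e\|^2/4}=\E e^{\langle Q\bm z,\bm\e\rangle/\sqrt2}\le\E e^{\|Q\bm z\|^2/4}=2^{\operatorname{rank}(Q)/2}.
\]
Summing over the possible subfamilies, we obtain
\[
\E e^{\|\bm u_{\theta'}\|^2/8}\le\sum_E\prod_{g\in E}2^{\dim(V_g)/2}e^{-\lambda_g^2/8}=e^{D_\theta+D_{\theta'}}.
\]
Thus $\xi=\max_{\theta'}\{\|\bm u_{\theta'}\|^2/8-D_\theta-D_{\theta'}-\Delta_{\theta'}\}$ satisfies $\E e^\xi\le1$.

Let $\Pi=\sum_g\lambda_g\|\bm\mu_g\|$, and let $\wh\Pi$ be the corresponding sum at the solution. By \eqref{eq:select},
\[
\tfrac12\|\wh{\bm f}-\bm f^0\|^2+\wh\Pi+16(D_{\wh\theta}+\Delta_{\wh\theta})
\le\tfrac12\|\bm\mu-\bm f^0\|^2+\Pi+16(D_\theta+\Delta_\theta)+\langle\bm\e,\wh{\bm f}-\bm\mu\rangle.
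\]
By \eqref{eq:dual} and Young's inequality, the inner product is at most
\[
\wh\Pi+\Pi+\tfrac14\|\wh{\bm f}-\bm f^0\|^2+\tfrac14\|\bm\mu-\bm f^0\|^2+2\|\bm u_{\wh\theta}\|^2.
\]
Substitute $2\|\bm u_{\wh\theta}\|^2\le16(\xi+D_\theta+D_{\wh\theta}+\Delta_{\wh\theta})$ and rearrange.
\end{proof}

The second lemma concerns a single covariate, whose index we suppress.

\begin{lemma}[Approximation on an arbitrary design]
\label{lem:approx}
Let $\eta=s-1/q_1>0$, $0<\tau\le\min(1,\eta)/2$ and $v\ge1$. Let $c_l$ be as in \eqref{eq:besov}, and let $I_l$ be any subset of $\{\kappa:r_{l\kappa}>v\}$. Then $I_l$ is empty unless $2^l>v$. Moreover, with $C=C(A,\tau)$,
\begin{align}
\#\{(l,\kappa):r_{l\kappa}\le v\}&\le Cv,\label{eq:count}\\
\sum_{\kappa\in I_l}|\beta_{l\kappa}|\,\|\psi_{l\kappa}\|_n&\le Cc_lv^{1/2-s}(v/2^l)^{\eta/2}&&\text{if }q_1\le2,\label{eq:l1}\\
\Big\|\sum_{\kappa\in I_l}\beta_{l\kappa}\psi_{l\kappa}\Big\|_n&\le Cc_lv^{-s}(v/2^l)^{\eta/2}&&\text{if }q_1\ge2.\label{eq:l2}
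\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $r_{l\kappa}\le2^l$. Fix $l$ with $z=2^l/v>1$, and put $\nu_\kappa=\|\psi_{l\kappa}\|_n^2$ and $q=q_1$. By \eqref{eq:local}, $\sum_\kappa(1+\nu_\kappa)\le C2^l$. Also, $r_{l\kappa}\le v$ if and only if $1+\nu_\kappa\ge z^{1/(1-\tau)}$. At most $Cvz^{-\tau/(1-\tau)}$ indices of level $l$ satisfy this inequality. Summing over $l$, and adding the $O(v)$ indices with $2^l\le v$, proves \eqref{eq:count}.

On $I_l$ we have $\nu_\kappa\le z^{1/(1-\tau)}$. If $q\le2$, H\"older's inequality bounds the left side of \eqref{eq:l1} by
\[
\|\bm\beta_l\|_q\Big(\sum_\kappa\nu_\kappa\Big)^{1-\frac1q}\Big(\max_{I_l}\nu_\kappa\Big)^{\frac1q-\frac12}
\le Cc_lv^{1/2-s}z^{-\eta+(\frac1q-\frac12)\frac\tau{1-\tau}}.
\]
If $q\ge2$, then by \eqref{eq:local} the left side of \eqref{eq:l2} is at most
\[
\Big(A\sum_{I_l}\beta_{l\kappa}^2\nu_\kappa\Big)^{1/2}
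\le\sqrt A\,\|\bm\beta_l\|_q\Big(\sum_\kappa\nu_\kappa\Big)^{\frac12-\frac1q}\Big(\max_{I_l}\nu_\kappa\Big)^{\frac1q}
\le Cc_lv^{-s}z^{-\eta+\frac1q\frac\tau{1-\tau}}.
\]
In both cases the exponent of $z$ is at most $-\eta+\tau\le-\eta/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adapt}}

Choose $S$ of size $k$ containing the active covariates. As in \eqref{eq:tail}, write $\bm f^0=X\bm\beta+\bm e$ with $\|\bm e\|\le1$. In each case we exhibit a candidate to which Lemma~\ref{lem:oracle} applies. When $k=p$, all these candidates belong to the fast version.

\medskip\noindent\textbf{Part (a).}
Let $B$ be the product of the Besov balls for $j\in S$, restricted to the columns of $X$. On levels $l\le J$, changing one of $s$, $1/q_1$, $1/q_2$ by at most $1/J$ changes \eqref{eq:besov} by a factor of at most two. For $n\ge n_0$ we have $s\le J$. Rounding these three parameters, and choosing a radius in $[8L,16L)$, gives a point of $\mathcal G$ whose coefficient set $B'$ satisfies $B\subset B'\subset128B$.

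For $t\ge1$ we have $R(tK)\le t^2R(K)$: divide the observation by $t$ and add independent Gaussian noise to restore unit variance. Let $\Lambda'$ and $d'$ correspond to $B'$. Proposition~\ref{prop:linear} gives
\[
d'\le CR(XB')\le C'R(XB)\le C'n\mathcal R(\F_k).
\]
The spectral subspace has dimension at most $2d'$, and the projection $Q$ onto it satisfies $I-Q\preceq2\Lambda'$. Take $\bm\mu=QX\bm\beta$. By \eqref{eq:ellipsoid}, $\|\bm\mu-\bm f^0\|^2\le4d'+2$. The penalty is zero and $D_\theta\le1+2d'$. Since $|\mathcal G|\le CJ^5$, we have $\Delta_\theta\le2\log\binom pk+C\log\log(np)$. This proves (a).

\medskip\noindent\textbf{Part (b) for $s>1/2$.}
If $q_1>2$, the ball is contained in a $B^s_{2,q_2}$ ball of radius $\sqrt2L$, so we may assume $q_1\le2$. Here and below, fix a reciprocal integer $\tau$ allowed by Lemma~\ref{lem:approx}. For $n\ge n_0$, this $\tau$ is in our list, and $2^J\ge2p^2n^3$, so the values of $b$ and $b'$ used below are also available.

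Take the lasso candidate with $m\le2^b<2m$, and set $\bm\mu_\iota=\beta_\iota X_\iota$. Summing \eqref{eq:count} over dyadic ranges gives
\[
D_\theta\le\sqrt2\sum_\iota\min\{1,(2^b/r_\iota)^2\}\le Ckm.
\]
Also $\Delta_\theta\le2\log\binom pk+Cm$. By \eqref{eq:l1} with $v=2^b$, and $\sqrt nL=m^{s+1/2}$, the penalty is at most
\[
Ck\sqrt nL\,m^{1/2-s}\sum_{l>b}\sqrt{l-b}\;2^{-(l-b)\eta/2}\le Ckm.
\]
Since $\|\bm\mu-\bm f^0\|\le1$, the bound follows.

\medskip\noindent\textbf{Part (b) for $s\le1/2$.}
Now $q_1>2$. Put $M=k^{2/(2s+1)}m$, so that $M\ge km$ and $k\sqrt nL=M^{s+1/2}$. Take the block candidate with $m\le2^b<2m$ and $M\le2^{b'}<2M$. Let $\bm\mu_{jh}$ be the sum of the terms $\beta_\iota X_\iota$ over the columns defining $V_{jh}$. Summing \eqref{eq:l2} with $v=2^{b'}$ over levels and covariates gives
\[
\|\bm\mu-\bm f^0\|\le1+Ck\sqrt nLM^{-s}\le C\sqrt M.
\]
By \eqref{eq:count}, $\dim V_{jh}\le C2^h$. Therefore $\lambda_{jh}\le C2^{h/2}$, and
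\[
D_\theta\le\sum_{j\in S}\Big\{\sum_{h\le b}(1+\dim V_{jh})+\sum_{h>b}e^{-h}\Big\}\le Ckm,
\qquad\Delta_\theta\le2\log\binom pk+CM.
\]
Let $c_{jl}$ be the sequence in \eqref{eq:besov} for $f_j$. For $h\ge1$, inequality \eqref{eq:l2} with $v=2^{h-1}$ gives
\begin{equation}
\label{eq:block}
\|\bm\mu_{jh}\|\le C\sqrt n\,2^{-hs}\,\tilde c_{jh},\qquad
\tilde c_{jh}=\sum_{l\ge h}c_{jl}2^{-(l-h)\eta/2}.
\end{equation}
By Young's convolution inequality, $\|(\tilde c_{jh})_h\|_{q_2}\le CL$. The penalty is at most
\[
C\sqrt n\sum_{j\in S}\sum_{b<h\le b'}2^{h(1/2-s)}\tilde c_{jh}.
\]
If $s<1/2$, this is at most $Ck\sqrt nLM^{1/2-s}=CM$. If $s=1/2$, then $b'-b\le1+\log_2k$, and H\"older's inequality bounds it by $Ckm(\log ek)^{1-1/q_2}$. As $M\le\rho_k$, this proves (b).

\medskip\noindent\textbf{The fast version for $s<1/2$.}
Use the sparse block candidate with the same $b'$ and the same $\bm\mu_{jh}$, which vanish for $j\notin S$. Now $D_\theta\le\sum_{h\ge0}e^{-h}\le2$ and $\Delta_\theta\le CM$. The weights are at most $C(2^{h/2}+\sqrt{\log p})$. We have $\|\bm\mu_{jh}\|\le C\sqrt nL2^{-hs}$, by \eqref{eq:block} for $h\ge1$ and by \eqref{eq:sup} for $h=0$. Hence the penalty is at most $C(M+M^{s+1/2}\sqrt{\log p})$. This is at most $CM=C\rho_k$ when $\log p\le M^{1-2s}$. \qed

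\section{Proof of the worst-case lower bound}

We prove Theorem~\ref{thm:lower} by constructing one design for each of its two terms and keeping the harder one. Constants depend only on the wavelet. Note that $m\ge1$, and recall that $M=k^{2/(2s+1)}m$.

\medskip\noindent\textbf{A box inside the class.}
Let $l_0$ satisfy $m/2<2^{l_0}\le m$. We choose a set of levels, and numbers $\gamma_l\in(0,1]$, as follows.
\begin{itemize}
\item If $s>1/2$, use the level $l_0$, with $\gamma_{l_0}=1$.
\item If $s<1/2$, use the level with $M/2<2^l\le M$, with $\gamma_l=1/k$.
\item If $s=1/2$, use the $h\asymp\log ek$ levels with $2^{l_0}\le2^l\le km$, with $\gamma_l=2^{l_0-l}h^{-1/q_2}$.
\end{itemize}
Let $\iota=(j,l,\kappa)$ range over the nonconstant wavelets of these levels for $j\le k$, and write $\gamma_\iota=\gamma_l$. By \eqref{eq:besov}, every coefficient vector in the box $B=\{|\beta_\iota|\le\gamma_\iota/\sqrt n\text{ for all }\iota\}$ defines a member of $\F_k$. Set $N=\lfloor\rho_k\rfloor$, so that $1\le N\le n$. In all three cases,
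\[
\Gamma:=\sum_\iota\gamma_\iota=k\sum_l2^l\gamma_l\asymp N,\qquad\text{and $2^l\le CN$ for every level used.}
\]
A box is quadratically convex. By Proposition~\ref{prop:linear}, applied to these columns, it suffices to find a design and a matrix $W\in\mathcal W$ with $\df(W)\ge cN$.

\medskip\noindent\textbf{The design and the covariance.}
Draw $\bm z_1,\ldots,\bm z_N$ independently and uniformly from $[0,1]^p$. Form a design of size $n$ in which each appears at least $\lfloor n/N\rfloor\ge n/(2N)$ times. Let $U$ have the columns $\bm u_\iota=N^{-1/2}[\psi_\iota(\bm z_1),\ldots,\psi_\iota(\bm z_N)]^\top$. Then $X^\top X\succeq(n/2)U^\top U$.

The functions $\psi_\iota$ are orthonormal on $[0,1]^p$, so
\begin{equation}
\label{eq:moments}
\E\|\bm u_\iota\|^2=1,\qquad
\E\langle\bm u_\iota,\bm u_{\iota'}\rangle^2\le\bm1\{\iota=\iota'\}+N^{-1}\E\big[\psi_\iota^2(\bm z_1)\psi_{\iota'}^2(\bm z_1)\big].
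\end{equation}
In particular, $\E\|\bm u_\iota\|^4\le1+A2^l/N\le C$. Hence there is a constant $t\ge1$ such that the indicators $\chi_\iota=\bm1\{\|\bm u_\iota\|\le t\}$ satisfy $\E[\chi_\iota\|\bm u_\iota\|^2]\ge1/2$. Let $V$ have the rows $\gamma_\iota\chi_\iota\bm u_\iota^\top/(t\sqrt n)$. These have norm at most $\gamma_\iota/\sqrt n$, so $W=VV^\top\in\mathcal W$.

Consider the positive semidefinite $N\times N$ matrix
\[
H=\sqrt n\,UV=t^{-1}\sum_\iota\gamma_\iota\chi_\iota\bm u_\iota\bm u_\iota^\top.
\]
We have $\E\tr H\ge\Gamma/(2t)\ge cN$. By \eqref{eq:local}, $\sum_\iota\gamma_\iota\psi_\iota^2\le A^2\Gamma$ pointwise. Therefore \eqref{eq:moments} and $\gamma_\iota\le1$ give
\[
\E\tr(H^2)\le\sum_\iota\gamma_\iota^2+A^4\Gamma^2/N\le CN.
\]
Let $\lambda$ be a uniformly chosen eigenvalue of $H$. Then $\E\lambda\ge c$ and $\E\lambda^2\le C$, so the Paley--Zygmund inequality gives $\Pr(\lambda\ge c/2)\ge c'$. The singular values of $XV$ dominate those of $H/\sqrt2$. Consequently,
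\[
\E\df(W)\ge N\,\E\frac{\lambda^2}{2+\lambda^2}\ge c''N.
\]
Some realization of the design thus has $\mathcal R(\F_k)\ge c\rho_k/n$.

\medskip\noindent\textbf{The selection term.}
This part is standard. Put $\ell=\log\binom pk\le n$. If $p<8k$, or if $\ell$ is below a fixed constant, then $\ell\le C\rho_k$ and we are done. Otherwise $\ell\asymp k\log(ep/k)$. The sparse Varshamov--Gilbert lemma \citep[Chapter~4]{rh} provides at least $e^{c\ell}$ vectors $\bm\omega\in\{0,1\}^p$, each with $k$ ones, at pairwise Hamming distance at least $k/2$. Keep $\lceil e^{c\ell}\rceil$ of them, with $c$ small. By the Johnson--Lindenstrauss lemma for sign matrices \citep{ach}, there is $\Xi\in\{-1,1\}^{n\times p}$ with
\[
\tfrac n2\|\bm\omega-\bm\omega'\|^2\le\|\Xi(\bm\omega-\bm\omega')\|^2\le2n\|\bm\omega-\bm\omega'\|^2
\]
for all pairs.

The wavelet $\psi_{00}$ is continuous, nonzero and has mean zero, so it takes both values $\pm a$ for some $a>0$. Choose the design so that $\psi_{00}(x_{ij})=a\Xi_{ij}$. Consider the functions $\alpha\sum_j\omega_j\psi_{00}(x_j)$, where $\alpha^2=c'\log(ep/k)/n\le L^2$. They belong to $\F_k$, and the squared distances between their vectors of values are of order $c'\ell$. For a sufficiently small constant $c'$, Fano's inequality gives $\mathcal R(\F_k)\ge c''\ell/n$. \qed

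\end{document}
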